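# Off-Policy Reinforcement Learning with a Rough Dither under Order-Preserving Clock Offsets of Any Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study off-policy reinforcement learning (RL) for an unknown control-affine system whose state and input records are stamped by different clocks. Existing guarantees require small offsets. We remove this requirement for continuous, order-preserving actuator clocks whose logs cover the learning interval. The method adds an arbitrarily small random dither of roughness index $H\in(0,1)$ to a Lipschitz input, and realigns the records before policy iteration. Suppose that the dither acts on the state at all times and that the synchronized data are exciting. Then, almost surely and uniformly in the offsets, the iterates computed from exact records converge to the offset-free iterates as the alignment is refined. A state measurement error $\nu$ costs $\nu^{H/(1+H)}$, up to logarithms. No learner attains a better exponent when the clock of the dither generator is also unknown. Under smoothness and relative-degree conditions, convergence persists when every sensor has its own clock as well.**

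## I. Introduction

A cyber-physical system that learns its controller must pair each measured state with the input applied at the same instant. These signals are recorded by different devices, whose clocks start at different times and drift apart. A wrong pairing biases the learned policy and can make it destabilizing.

Fotiadis, Kanellopoulos, Vamvoudakis and Hugues [1] analyzed this effect for off-policy policy iteration (PI). Their Theorem 1 assumes exciting data and a Lipschitz input. It states that any accuracy $\epsilon$ is attained if the networks are large enough and the offset stays below an unspecified, $\epsilon$-dependent bound. They propose separate clocks for all sensors and actuators as future work. Here we ask what can be learned when the offsets are not small.

*Related Work:* The algorithm in [1] is due to Jiang and Jiang [2], [3], and reduces to Kleinman's iteration [4] for linear plants. The regularity that nonlinear PI needs is examined in [5]. The strongest result on clock offsets in RL known to us is [6]. It extends [1] to games and quantized data, again for Lipschitz data and offsets below a threshold. Robustness of PI to small evaluation errors is proved in [7] for linear plants, and stabilization under clock offsets is treated in [8].

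Constant lags between rough stochastic processes are estimated in [9], [10]. In our problem the lag is an unknown function of time, and an unknown nonlinear plant lies between the two records. We borrow several ideas. Marking an input with noise is the principle of physical watermarking [11]. Comparing signals up to a monotone change of time underlies dynamic time warping [12] and the Fréchet distance [13]. The stability of prominent extrema under such comparisons is familiar from [14], [15].

*Contributions:* Our results compare the learner with the same PI algorithm run on perfectly synchronized data, which are assumed exciting.

1. With a dither that acts on the state, we recover the offset-free iterates at an explicit rate, uniformly over continuous order-preserving actuator clocks that cover the learning interval (Theorem 1). For these clocks, this removes the offset bound from [1, Theorem 1], even within the class of Lipschitz inputs (Corollary 1).
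2. We allow a separate clock for every sensor and every actuator, when the plant and the sensor clocks are smooth and the relative degrees are known (Theorem 2).
3. We prove two lower bounds (Theorem 3). Under the hypotheses of [1] alone, every learner has a worst-case error proportional to the offset. With our dither and an unknown generator clock, the exponent in Theorem 1 is optimal.

*Notation:* The Euclidean norm, and the length of an interval, are denoted by $|\cdot|$. We write $\operatorname{osc}_I F=\sup_I F-\inf_I F$. Logarithms are in base 2. A *cell of level $l$* is an interval $[k2^{-l},(k+1)2^{-l}]\subset[0,1]$ with $k$ an integer. The constant $C$ may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Sensor-Actuator Clock Mismatches

The plant is

$$\dot x=f(x)+g(x)u,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\quad t\in[0,t_f]. \tag{1}$$

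The functions $f,g$ are unknown and locally Lipschitz, with $f(0)=0$. The input is continuous, and the solution exists on $[0,t_f]$. Learning uses a compact interval $\mathcal T$ in the interior of a fixed compact interval $\mathcal T^+\subset[0,t_f]$.

Until Section III-C, the sensors share the clock $t$ and supply a measurable record $y$ on $\mathcal T^+$. Actuator $j$ supplies a log $\bar u_j$ on a compact interval $S_j$ of time stamps. The entry stamped $s$ was applied at time $\sigma_j(s)=s-\delta_j(s)$, where $\delta_j$ is the offset. The records satisfy

$$|y(t)-x(t)|\le\nu,\qquad |\bar u_j(s)-u_j(\sigma_j(s))|\le\nu_u. \tag{2}$$

The model of [1] has $\nu=\nu_u=0$ and $\delta_1=\dots=\delta_m$.

**Assumption 1.** Each $\sigma_j:S_j\to[0,t_f]$ is continuous and nondecreasing, and its range contains $\mathcal T^+$. □

No bound is placed on the size of the offsets or on the rates of the clocks.

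### B. Optimal Control and Learning-based PI

The cost is $\int_0^\infty(Q(x)+u^{\mathrm T}Ru)\,\mathrm dt$, with $Q$ and $R$ positive definite. We assume that the optimal value $V^\star$ and policy $\mu^\star$ exist and are continuous on a compact set $\Omega$.

Fix an admissible initial policy $\mu_0$, bases $\phi^v,\phi^u$, and finitely many windows $[t_k,t_k+T]\subset\mathcal T$. The functions $Q,\mu_0,\phi^v,\phi^u$ are locally Lipschitz. A weight vector $W$ specifies a critic $V$ and an actor $\mu$, as linear combinations of the entries of $\phi^v$ and $\phi^u$. For data $(y,\hat u)$ on $\mathcal T$ and a current policy $\hat\mu_i$, the Bellman residual of [1], [3] is

$$
\begin{aligned}
\Psi_{i,k}W+\Phi_{i,k}:={}&V(y(t_k+T))-V(y(t_k))\\
&+\int_{t_k}^{t_k+T}\Big(Q(y)+\hat\mu_i(y)^{\mathrm T}R\hat\mu_i(y)+2\mu(y)^{\mathrm T}R\big(\hat u-\hat\mu_i(y)\big)\Big)\mathrm dt .
\end{aligned}\tag{3}
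$$

**Algorithm 1** Learning-based PI on data $(y,\hat u)$

1. Set $\hat\mu_0=\mu_0$, and perform steps 2–3 for $i=0,\dots,i^\star$.
2. Compute $\hat W_i=-\big(\sum_k\Psi_{i,k}^{\mathrm T}\Psi_{i,k}\big)^{-1}\sum_k\Psi_{i,k}^{\mathrm T}\Phi_{i,k}$.
3. Let $\hat V_i$ and $\hat\mu_{i+1}$ be the critic and actor with weights $\hat W_i$.

The error of a run is

$$\hat E_i=\sup_\Omega|\hat V_i-V^\star|+\sup_\Omega|\hat\mu_{i+1}-\mu^\star|.$$

The *offset-free run* is Algorithm 1 on the true pair $(x,u)$. Its weights and errors are denoted by $W_i^\circ$ and $E_i^\circ$.

**Assumption 2.** In the offset-free run, the Gram matrix $\sum_k\Psi_{i,k}^{\mathrm T}\Psi_{i,k}$ is nonsingular for $0\le i\le i^\star$. □

*Remark 1.* Making $E_i^\circ$ small is the synchronized learning problem studied in [3], and we do not revisit it. For linear-quadratic problems with a linear stabilizing $\mu_0$ and full quadratic and linear bases, the offset-free run is Kleinman's iteration. Hence $E_i^\circ\to0$ if Assumption 2 holds at every step [2], [4]. Our bounds hold whatever the value of $E_i^\circ$. □

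## III. Main Results

### A. Learning Scheme

Fix $H\in(0,1)$. For a cell $\Delta$, let $\Lambda_\Delta$ be the symmetric tent function of height one supported on $\Delta$. With independent standard Gaussian variables $\xi_\Delta$, define

$$e(s)=\sum_{l\ge0}2^{-Hl}\sum_{\Delta\text{ of level }l}\xi_\Delta\Lambda_\Delta(s),\qquad s\in[0,1]. \tag{4}$$

This is random midpoint displacement [16]. For $H=1/2$ it is the Lévy–Ciesielski series of twice a Brownian bridge.

**Assumption 3.** The behavioral input is

$$u(t)=v(t)+b\,e(a(t)). \tag{5}$$

The generator clock $a:[0,t_f]\to[0,1]$ is increasing, and $v$, $a$, $a^{-1}$ are $L$-Lipschitz. All entries of $b\in\mathbb R^m$ are nonzero, and $g(x(t))b\ne0$ on $[0,t_f]$. □

The vector $b$ may be arbitrarily small. The signal $v$ may contain state feedback and the usual probing sinusoids. The learner knows $H$, but does not need $e$, $v$, $a$, $b$ or $L$.

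Set $q=\lceil 1/(1-H)\rceil\ge2$ and $P=(3q+11)/H$. An integer resolution $\lambda$ determines a window length, a tolerance and a differencing step:

$$w=2^{-\lambda},\qquad \eta=w^H\lambda^{-P},\qquad \tau=w\lambda^{-(P+2)/H}. \tag{6}$$

Note that $\tau^H=\eta/\lambda^2$, and that $\lambda w=o(\eta)$ because $H<1$.

**Definition 1.** Let $p$ be a vector signal on $[t,t+w]$. A *match of $p$ with log $j$ at $t$* consists of a compact interval $J\subset S_j$, a continuous nondecreasing map $\vartheta:J\to[t,t+w]$, a scalar $\alpha$ and a vector $c$ with $|c|\le\lambda$, such that

$$\sup_{s\in J}\big|\bar u_j(s)-\alpha-c^{\mathrm T}p(\vartheta(s))\big|\le\eta,\qquad \operatorname{osc}_J\bar u_j\ge w^H\lambda^{-q}. \tag{7}$$

Its *stamp* is $\min J$. □

Thus a piece of the log must have the shape of an affine function of $p$, and must not be too flat.

**Algorithm 2** Learning-based PI with realignment

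1. Form $p(t)=(y(t+\tau)-y(t))/\tau$.
2. For each $j$, and each $t\in w\mathbb Z$ such that $[t,t+w)$ meets $\mathcal T$, choose any match of $p$ with log $j$ at $t$. Call its stamp $s_j(t)$.
3. Set $\hat u_j=\bar u_j(s_j(t))$ on $[t,t+w)$.
4. Run Algorithm 1 on $(y,\hat u)$.

### B. Convergence Properties

A monotone clock moves the peaks of a signal but preserves their heights. We show that these heights identify a piece of the dither, even after an unknown affine map.

**Definition 2.** For $\rho>0$, a *$\rho$-peak* of a continuous function $F$ is an interval $[s_1,s_2]$ with

$$\max_{[s_1,s_2]}F\ge\max\{F(s_1),F(s_2)\}+\rho .$$

Its *height* is $\max_{[s_1,s_2]}F$. □

**Lemma 1.** *Almost surely, (4) converges uniformly, and there is a constant $C_e$ such that, for all sufficiently small $d>0$:*

*(i) $|e(s)-e(s')|\le C_e\,d^H\sqrt{\log(1/d)}$ whenever $|s-s'|\le d$;*

*(ii) every interval of length $d$ in $[0,1]$ contains a $\rho$-peak of $e$ with $\rho=C_e^{-1}d^H\log^{-qH}(1/d)$.*

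*Proof.* By the Gaussian tail bound and the Borel–Cantelli lemma, almost surely $|\xi_\Delta|\le C\sqrt{l+1}$ for all $l$ and all cells of level $l$. This gives uniform convergence. Level $l$ contributes at most $C\sqrt{l+1}\,2^{-Hl}\min\{1,2^ld\}$ to $|e(s)-e(s')|$. Summing separately over $2^ld\le1$ and $2^ld>1$ proves (i).

For (ii), put $h=2^{-l}$ and $N=l^q$, and consider a block of $N$ consecutive cells of level $l$. Since $\mathbb E\exp(-4|\xi_\Delta|)\le1/5$, Markov's inequality gives

$$\mathbb P\Big(\sum_{\Delta\text{ in the block}}|\xi_\Delta|\le N/4\Big)\le \exp(N)\,5^{-N}\le0.55^N .$$

There are at most $2^l$ blocks, and $q\ge2$. Hence, almost surely, the sum exceeds $N/4$ for every block once $l$ is large.

Sample $e$ at the endpoints and midpoints of the cells of a block, obtaining $G_0,\dots,G_{2N}$. The second difference over a cell $\Delta$ has magnitude $2h^H|\xi_\Delta|$, so

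$$\sum_k|G_k-G_{k-1}|>Nh^H/2. \tag{8}$$

Suppose that the block contains no $\rho$-peak for $\rho=h^H/16$, and let $G_{k^*}$ be the smallest sample. Every one-step rise before $k^*$ is smaller than $\rho$, since otherwise the interval from the start of that rise to the sample $k^*$ would be a $\rho$-peak. Likewise, every one-step fall after $k^*$ is smaller than $\rho$. The left side of (8) is therefore at most $2\operatorname{osc}e+4N\rho$, so $\operatorname{osc}e>Nh^H/8$ on the block.

On the other hand, (i) and $N^{1-H}\ge l$ give $\operatorname{osc}e\le C(Nh)^H\sqrt l\le CNh^H/\sqrt l$. This is a contradiction for large $l$.

Given a small $d$, take the least $l$ with $(l^q+1)2^{-l}\le d$. Every interval of length $d$ contains a block, and $h\ge d/(C\log^q(1/d))$. This proves (ii). ■

The next lemma excludes false matches. Put $\ell=w\lambda^{-(q+1)/H}$.

**Lemma 2.** *Almost surely, the following holds for all sufficiently large $\lambda$. Let $I,I_0\subset[0,1]$ be disjoint compact intervals with $|I|=\ell$ and $|I_0|\le\lambda w$. Let $\varphi:J\to I$ and $\psi:J\to I_0$ be continuous and nondecreasing on a compact interval $J$, with $\varphi$ onto. Then, for all $\alpha\in\mathbb R$ and $|\beta|\le\lambda^2$,*

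$$\max_J|e\circ\varphi-\alpha-\beta\,e\circ\psi|>\lambda\eta. \tag{9}$$

*Proof.* Choose $l$ so that $h=2^{-l}$ lies in $(\ell/(4\lambda^2),\,\ell/(2\lambda^2)]$. Set

$$\rho=w^H\lambda^{-2q-3},\qquad M=3\lambda^{1+(2q+6)/H}.$$

For large $\lambda$,

$$l\le2\lambda,\qquad 4\lambda\eta\le\rho,\qquad h^H\ge\tfrac14w^H\lambda^{-q-1-2H}\ge\sqrt3\,w^H\lambda^{-q-3}. \tag{10}$$

In Steps 1 and 2, fix a path satisfying Lemma 1, and suppose that (9) fails for a sufficiently large $\lambda$.

*Step 1: Discretization.* The interval $I$ contains a block $\mathcal B$ of $\lambda^2$ consecutive cells of level $l$. The cells of level $l$ that meet $I_0$ form an interval $I_1$. It has length at most $2\lambda w$ and shares no cell with $\mathcal B$.

Since $e$ is bounded, failure of (9) forces $|\alpha|\le\lambda^3$. Round $\alpha$ and $\beta$ toward zero to multiples of $w$, and put $F=\alpha+\beta e$ on $I_1$. As $w=o(\eta)$,

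$$\max_J|e\circ\varphi-F\circ\psi|\le2\lambda\eta. \tag{11}$$

There are at most $2^{3l}(2\lambda^3/w+1)^2\le2^{9\lambda}$ possible tuples $(\mathcal B,I_1,\alpha,\beta)$.

*Step 2: Elimination of the clocks.* Let $\mathcal H$ be the set of heights of $\rho$-peaks of $F$ in $I_1$. We first show that $\mathcal H$ has at most $M$ elements.

Put $d=w\lambda^{-(2q+6)/H}$. By Lemma 1(i), over a distance at most $d$ the function $F$ changes by at most $C\lambda^{5/2}d^H<\rho$. Take two $\rho$-peaks of different heights. A maximizer of the higher one lies outside the lower one, so an endpoint of the lower one lies between the two maximizers. The maximizers are therefore more than $d$ apart. Hence $\#\mathcal H\le1+2\lambda w/d\le M$.

By Lemma 1(ii) and (10), the middle half of each $\Delta\in\mathcal B$ contains a $2\rho$-peak of $e$. Let $Z_\Delta$ be the greatest height of such a peak, attained by $[s_1,s_2]$. Write $\varphi^{-1}([s_1,s_2])=[r_1,r_2]$, so that $\varphi(r_1)=s_1$ and $\varphi(r_2)=s_2$.

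By (11), the maximum of $F$ on $[\psi(r_1),\psi(r_2)]$ is within $2\lambda\eta$ of $Z_\Delta$. It exceeds both endpoint values by at least $2\rho-4\lambda\eta\ge\rho$, so it belongs to $\mathcal H$. Thus, for some tuple,

$$\#\mathcal H\le M,\quad\text{and for every }\Delta\in\mathcal B,\ \ Z_\Delta\text{ exists and }\operatorname{dist}(Z_\Delta,\mathcal H)\le2\lambda\eta. \tag{12}$$

This event does not involve $\varphi$ or $\psi$.

*Step 3: Probability of (12).* Fix a tuple. For $\Delta\in\mathcal B$ with halves $\Delta',\Delta''$, define

$$\Theta_\Delta=\Lambda_\Delta+\tfrac12(\Lambda_{\Delta'}+\Lambda_{\Delta''}).$$

This function vanishes outside the interior of $\Delta$ and equals one on its middle half. Let $\gamma=(1,2^{H-1},2^{H-1})$, so that $|\gamma|\le\sqrt3$. Let $\zeta_\Delta$ be the component of $(\xi_\Delta,\xi_{\Delta'},\xi_{\Delta''})$ along $\gamma/|\gamma|$. Orthogonal decomposition of these disjoint Gaussian triples gives

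$$e=e^0+\frac{h^H}{|\gamma|}\sum_{\Delta\in\mathcal B}\zeta_\Delta\Theta_\Delta ,$$

where the $\zeta_\Delta$ are independent standard Gaussians, independent of $e^0$.

Condition on $e^0$. Since $e=e^0$ on $I_1$, the set $\mathcal H$ is fixed. On the middle half of $\Delta$, the difference $e-e^0$ is constant. So the existence of $Z_\Delta$ is determined by $e^0$, and when it exists,

$$Z_\Delta=Z_\Delta^0+h^H\zeta_\Delta/|\gamma|$$

with $Z_\Delta^0$ fixed.

If $\#\mathcal H>M$ or some $Z_\Delta$ does not exist, (12) has conditional probability zero. Otherwise the $Z_\Delta$ are conditionally independent, with densities at most $w^{-H}\lambda^{q+3}$ by (10). Each distance condition in (12) then has conditional probability at most

$$M\cdot4\lambda\eta\cdot w^{-H}\lambda^{q+3}=12\,\lambda^{(q+5)(1-1/H)},$$

which is below $1/2$ for large $\lambda$.

The probability that (12) holds for some tuple is thus at most $2^{9\lambda-\lambda^2}$. This is summable in $\lambda$, and the Borel–Cantelli lemma completes the proof. ■

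From now on, $e$ is a fixed path satisfying Lemmas 1 and 2. All remaining arguments are deterministic. In particular, the plant, the clocks and the measurement errors may depend on the whole path.

We state the next lemma for a general sensor clock $\omega$, since Section III-C needs that case.

**Lemma 3.** *Let Assumptions 1 and 3 hold, with $\nu_u\le\tau^H$. Let $\omega:[t,t+w]\to[0,t_f]$ be increasing, and suppose that on $[t,t+w]$*

$$\big|p-A-B\,(e\circ a\circ\omega)\big|\le L_1\tau^H\sqrt\lambda, \tag{13}$$

*where $A,B,\omega,\omega^{-1}$ are $L_1$-Lipschitz and $1/L_1\le|B|\le L_1$. There are $C$ and $\lambda_0$, depending only on $e,H,b,L,L_1$, such that for $\lambda\ge\lambda_0$ and every $j$:*

*(i) if $\omega([t,t+w])\subset\mathcal T^+$, a match of $p$ with log $j$ at $t$ exists;*

*(ii) the stamp $s^*$ of any match of $p$ with log $j$ at $t$ satisfies $|\sigma_j(s^*)-\omega(t)|\le Cw$.*

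*Proof.* (i) Take

$$J=\sigma_j^{-1}\big(\omega([t,t+w])\big),\quad \vartheta=\omega^{-1}\circ\sigma_j,\quad c=\frac{b_jB(t)}{|B(t)|^2},\quad \alpha=v_j(\omega(t))-c^{\mathrm T}A(t).$$

Then $|c|\le|b_j|L_1\le\lambda$. By (2), (5) and (13), the residual in (7) is $O(w+\tau^H\sqrt\lambda)=o(\eta)$. The interval $a(\omega([t,t+w]))$ has length at least $w/(LL_1)$, so Lemma 1(ii) gives

$$\operatorname{osc}_J\bar u_j\ge C^{-1}w^H\lambda^{-qH}-Cw-2\tau^H\ge w^H\lambda^{-q}$$

for large $\lambda$.

(ii) Consider any match, and put $\varphi=a\circ\sigma_j$ on $J$. If $|\varphi(J)|<\ell$, Lemma 1(i) gives

$$\operatorname{osc}_J\bar u_j\le C\ell^H\sqrt\lambda+C\ell+2\tau^H=O(w^H\lambda^{-q-1/2}),$$

contrary to (7). Hence $\varphi(J)$ contains $I=[\varphi(s^*),\varphi(s^*)+\ell]$.

Let $J'=\varphi^{-1}(I)$, $\psi=a\circ\omega\circ\vartheta$ and $I_0=a(\omega([t,t+w]))$. Then $|I_0|\le LL_1w\le\lambda w$. On $J'$,

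$$
\begin{aligned}
\bar u_j&=v_j(\sigma_j(s^*))+b_j\,e\circ\varphi+O(\ell+\tau^H),\\
c^{\mathrm T}p\circ\vartheta&=c^{\mathrm T}A(t)+c^{\mathrm T}B(t)\,e\circ\psi+O(\lambda w+\lambda^{3/2}\tau^H).
\end{aligned}
$$

Both remainders are $o(\eta)$. Substituting in (7) and dividing by $b_j$ gives

$$\max_{J'}|e\circ\varphi-\alpha'-\beta\,e\circ\psi|\le2\eta/|b_j|\le\lambda\eta$$

for some $\alpha'$, where $|\beta|=|c^{\mathrm T}B(t)/b_j|\le\lambda^2$. By Lemma 2, $I$ meets $I_0$. Therefore $|a(\sigma_j(s^*))-a(\omega(t))|\le\ell+LL_1w$, and (ii) follows because $a^{-1}$ is Lipschitz. ■

The last ingredient is a routine perturbation bound for least squares.

**Lemma 4.** *Under Assumption 2, there are $C,D_0>0$ with the following property. If measurable data satisfy $D:=\sup_{\mathcal T}(|y-x|+|\hat u-u|)\le D_0$, then Algorithm 1 is well defined on them, and*

$$|\hat W_i-W_i^\circ|\le CD,\qquad \hat E_i\le E_i^\circ+CD,\qquad 0\le i\le i^\star .$$

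*The constants depend on the experiment only through a bound on $(x,u)$ and a lower bound on its Gram matrices.*

*Proof.* Let $\mu_i^\circ$ be the offset-free policies. Suppose that $|\hat\mu_i(y)-\mu_i^\circ(x)|\le CD$ on $\mathcal T$, as is true for $i=0$. By (3) and local Lipschitz continuity, $\Psi_{i,k}$ and $\Phi_{i,k}$ differ from their offset-free values by at most $CD$. For small $D$, the least eigenvalue of the Gram matrix is at least half its offset-free value, so the inverse also changes by at most $CD$. Thus $|\hat W_i-W_i^\circ|\le CD$, which gives the induction hypothesis at $i+1$. The bound on $\hat E_i$ follows because the bases are bounded on $\Omega$. ■

We can now prove the main result.

**Theorem 1.** *For almost every path $e$, the following holds for every experiment satisfying Assumptions 2 and 3. There are $C$ and $\lambda_0$, independent of the offsets, such that Algorithm 2 is well defined and*

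$$|\hat W_i-W_i^\circ|\le C\sqrt\lambda\,2^{-H\lambda},\qquad \hat E_i\le E_i^\circ+C\sqrt\lambda\,2^{-H\lambda},\qquad 0\le i\le i^\star, \tag{14}$$

*for all $\lambda\ge\lambda_0$, all clocks satisfying Assumption 1, all records with $\nu\le\tau^{1+H}$ and $\nu_u\le\tau^H$, and all choices of matches. In particular:*

*(a) With exact records, $\hat W_i\to W_i^\circ$ as $\lambda\to\infty$, uniformly in the offsets.*

*(b) If $\chi:=\max\{\nu^{H/(1+H)},\nu_u\}$ is positive and sufficiently small, and $\lambda$ is the largest integer with $\tau^H\ge\chi$, then*

$$\hat E_i\le E_i^\circ+C\chi\log^{P+3}(1/\chi). \tag{15}$$

*Proof.* By (1) and (5),

$$\dot x=A+B\,(e\circ a),\qquad A=f(x)+g(x)v,\qquad B=g(x)b .$$

The trajectory is continuously differentiable, so $A$ and $B$ are Lipschitz in time. By Assumption 3 and compactness, $|B|$ is bounded away from zero. Lemma 1(i) and (2) give

$$|p-\dot x|\le C\tau^H\sqrt\lambda+2\nu/\tau\le C\tau^H\sqrt\lambda .$$

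Thus (13) holds with $\omega$ the identity.

For large $\lambda$, every interval $[t,t+w+\tau]$ used by Algorithm 2 lies in $\mathcal T^+$. By Lemma 3, all required matches exist, and $|\sigma_j(s_j(t))-t|\le Cw$. Using Lemma 1(i) again,

$$\sup_{\mathcal T}|\hat u-u|\le Cw^H\sqrt\lambda+C\nu_u\le Cw^H\sqrt\lambda .$$

Lemma 4 now gives (14), and hence (a).

For (b), maximality of $\lambda$ gives $\tau^H\le C\chi$. Also $2^{-H\lambda}\ge\chi$, so $\lambda\le H^{-1}\log(1/\chi)$. Since $w^H\sqrt\lambda=\tau^H\lambda^{P+5/2}$, (15) follows. ■

The dither (4) is not Lipschitz, but for a prescribed accuracy a piecewise linear dither suffices. Let $e_{l^\star}$ be the sum of the levels $l\le l^\star$ in (4). The hypothesis $E^\circ_{i^\star}<\epsilon$ below is the accuracy that [1, Theorem 1] asserts at zero offset.

**Corollary 1.** *Let a Lipschitz input $v$ produce a trajectory $x^v$ whose offset-free run satisfies Assumption 2 and $E^\circ_{i^\star}<\epsilon$. Let $a$ and $b$ be as in Assumption 3, with $g(x^v(t))b\ne0$ on $[0,t_f]$. Then, almost surely, for every sufficiently small $\kappa>0$ there are $\lambda$ and $l^\star$ with the following property. Under the Lipschitz input $v+\kappa b\,(e_{l^\star}\circ a)$, from the same initial state, Algorithm 2 on exact records gives*

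$$\sup_\Omega|\hat V_{i^\star}-V^\star|+\sup_\Omega|\hat\mu_{i^\star+1}-\mu^\star|<\epsilon$$

*for all clocks satisfying Assumption 1.*

*Proof.* Let $u^\kappa=v+\kappa b\,(e\circ a)$. By Gronwall's inequality, for small $\kappa$ its trajectory $x^\kappa$ exists on $[0,t_f]$ and is within $C\kappa$ of $x^v$. By continuity and Lemma 4, this experiment satisfies Assumptions 2 and 3, and its offset-free error is below $\epsilon$. Fix $\lambda\ge\lambda_0$ so large that the bound on $\hat E_{i^\star}$ in (14) is below $\epsilon$.

As $l^\star\to\infty$, the truncated input and its trajectory converge uniformly to $u^\kappa$ and $x^\kappa$. For large $l^\star$, their exact records are therefore records of $(x^\kappa,u^\kappa)$ with $\nu\le\tau^{1+H}$ and $\nu_u\le\tau^H$, whatever the clocks. Theorem 1 applies. ■

*Remark 2.* Small offsets that violate Assumption 1 are also covered. An additional arbitrary jitter of size $\bar\delta$ in the stamps contributes $O(\bar\delta^H\sqrt{\log(1/\bar\delta)})$ to $\nu_u$. Quantization enters through $\nu$ and $\nu_u$.

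Some restriction on large offsets is necessary. If $\delta_j(s)=s$, $v=0$ and $a(0)=0$, the logs vanish identically. The pairs $(g,b)$ and $(2g,b/2)$ then produce the same records. □

### C. Separate Clocks for All Sensors and Actuators

Now let sensor $k$ supply a measurable record $y_k$ on its own compact interval of stamps, with $|y_k-x_k\circ\omega_k|\le\nu$. Sensor 1 is the time reference. Lie derivatives are denoted by $\mathcal L$.

**Assumption 4.** The functions $f,g$ are smooth, and integers $r_k\ge1$ are known such that $\mathcal L_g\mathcal L_f^{\,l}x_k\equiv0$ for $0\le l<r_k-1$, while $(\mathcal L_g\mathcal L_f^{\,r_k-1}x_k)\,b\ne0$ along the trajectory. Put $r=\max_kr_k$. The clock $\omega_1$ is the identity. Each $\omega_k$ takes values in $[0,t_f]$, has range containing $\mathcal T^+$, satisfies $\omega_k'\ge1/L$, and has derivatives of orders $1,\dots,r+1$ bounded by $L$. □

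The sensor offsets may again be arbitrarily large. Let $p_k$ be the forward difference quotient of $y_k$ of order $r_k$ and step $\tau$. We modify Algorithm 2 as follows.

1. Compute the stamps $s_j(t)$ and the input $\hat u$ from $p_1$.
2. For each $k\ge2$, consider the points $t'\in w\mathbb Z$ at which $p_k$ is defined on $[t',t'+w]$ and has a match with log 1. Choose one match at each, with stamp $s^k(t')$.
3. For each grid point $t$ of step 1, take the largest such $t'$ with $s^k(t')\le s_1(t)$. Set $\hat x_k=y_k(t')$ on $[t,t+w)$.
4. Set $\hat x_1=y_1$, and run Algorithm 1 on $(\hat x,\hat u)$.

**Theorem 2.** *Under Assumptions 1–4, the conclusions of Theorem 1 hold for this scheme, with $\nu\le\tau^{r+H}$ in place of $\nu\le\tau^{1+H}$ and with $\chi=\max\{\nu^{H/(r+H)},\nu_u\}$. The constants are uniform over the sensor and actuator clocks that these assumptions allow.*

*Proof.* For $l<r_k$, the derivative $x_k^{(l)}=\mathcal L_f^{\,l}x_k$ is Lipschitz in time, and

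$$x_k^{(r_k)}=\mathcal L_f^{\,r_k}x_k+(\mathcal L_g\mathcal L_f^{\,r_k-1}x_k)\,u .$$

The chain rule therefore gives

$$(x_k\circ\omega_k)^{(r_k)}=A_k+B_k\,(e\circ a\circ\omega_k),\qquad B_k=(\omega_k')^{r_k}\,(\mathcal L_g\mathcal L_f^{\,r_k-1}x_k)(x\circ\omega_k)\,b .$$

Here $A_k,B_k$ are Lipschitz and $|B_k|$ is bounded above and away from zero, uniformly in $\omega_k$. The difference quotient of the exact signal is a weighted average of this derivative over an interval of length $r_k\tau$. Measurement errors add at most $2^r\nu/\tau^r\le2^r\tau^H$. So each $p_k$ satisfies (13). As before, $\sup_{\mathcal T}|\hat u-u|\le Cw^H\sqrt\lambda$.

Let $C_1$ be the constant of Lemma 3(ii). If $s^k(t')\le s_1(t)$, monotonicity of $\sigma_1$ gives

$$\omega_k(t')\le\sigma_1(s^k(t'))+C_1w\le\sigma_1(s_1(t))+C_1w\le t+2C_1w .$$

Conversely, $\omega_k$ maps consecutive grid points to points at most $Lw$ apart. For large $\lambda$, there is thus a grid point $t''$ with

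$$t-(2C_1+1+L)w\le\omega_k(t'')\le t-(2C_1+1)w .$$

It has a match by Lemma 3(i), and

$$\sigma_1(s^k(t''))\le t-(C_1+1)w<\sigma_1(s_1(t)).$$

Hence $s^k(t'')<s_1(t)$. So the point $t'$ of step 3 exists and $t'\ge t''$. Together these bounds give $|\omega_k(t')-t|\le Cw$.

Since $x$ is Lipschitz, $\sup_{\mathcal T}|\hat x-x|\le C(w+\nu)$. Lemma 4 yields (14), and (a) and (b) follow as in Theorem 1. ■

### D. Lower Bounds

For a Lipschitz input and offsets bounded by a small $\bar\delta$, Lemma 4 shows that the uncorrected algorithm of [1] has excess error $O(\bar\delta)$. Part (a) below shows that no processing of the records improves this order in the worst case. Part (b) shows that the exponent of $\nu$ in (15) is sharp.

We use scalar plants with $Q=x^2$, $R=1$, $\Omega=[-1,1]$, $\phi^v=x^2$, $\phi^u=x$ and $\mu_0=-x$. A *learner* is any map from the records to a policy $\hat\mu$. Its error is $\sup_\Omega|\hat\mu-\mu^\star|$.

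**Theorem 3.** *(a) For every $\delta\in(0,\pi/2)$, there are two linear experiments with unit sinusoidal inputs, constant offsets $\delta$ and $0$, and exact records, which satisfy Assumptions 1 and 2. Every learner has error at least $\frac14\sin\delta$ on one of them.*

*(b) For almost every $e$ and all sufficiently small $\nu>0$, there are two linear experiments with state measurement error at most $\nu$ and $\nu_u=0$, which satisfy Assumptions 1–3 with $v=0$, $b=1$ and $L=2$. Every learner, even one that knows $e$, has error at least*

$$\nu^{H/(1+H)}\log^{-P}(1/\nu)$$

*on one of them.*

*Proof.* (a) Take $t_f=3\pi$, $x(0)=0$ and stamps in $[\pi/2,3\pi]$. The first experiment is $\dot x=u$ with $u=\cos t$ and offset $\delta$. The second has zero offset and

$$\dot x=-x\tan\delta+u/\cos\delta,\qquad u=\cos(t-\delta).$$

Both have state $\sin t$ and log $\cos(s-\delta)$.

On the windows $[\pi,3\pi/2]$ and $[3\pi/2,2\pi]$, the regressors of these records for a policy $-Kx$ are

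$$\big(\pm1,\ \pm\cos\delta+\tfrac\pi2(K+\sin\delta)\big).$$

They are independent for $K>0$, and Kleinman's gains are positive here. Thus the common records are exciting, and Assumption 2 holds for the second experiment. Setting $\delta=0$ in this formula verifies it for the first.

By the scalar Riccati equation, the optimal gains are $1$ and $\sqrt{1+\sin^2\delta}-\sin\delta$. They differ by at least $(2-\sqrt2)\sin\delta\ge\frac12\sin\delta$. The learner returns the same $\hat\mu(1)$ in both experiments, which proves (a).

(b) Take $t_f=1$ and $x(0)=1$. The first experiment is $\dot x^0=e(t)$, with all clocks equal to the identity. Let $l$ be the least positive integer such that $h=2^{-l}$ satisfies $lh^{1+H}\le\nu$, and put

$$\theta=h^H\,l^{-(q+1)(1+1/H)} .$$

We construct a clock under which the plant $\dot x=\theta x+u$ admits the same records.

For a cell $\Delta$ of level $l$, let $m_\Delta$ and $O_\Delta$ be the mean and the oscillation of $e$ on $\Delta$. For large $l$, Lemma 1(ii) gives $O_\Delta\ge h^Hl^{-q}$. At some point of $\Delta$ we have $|e-m_\Delta|\ge O_\Delta/2$. By Lemma 1(i), $|e-m_\Delta|\ge O_\Delta/4$ on a subinterval of length $hl^{-(q+1)/H}$. Consequently,

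$$\Gamma_\Delta:=\frac1{2O_\Delta}\int_\Delta(e-m_\Delta)^2\ge\frac{h^{1+H}\,l^{-q-(q+1)/H}}{32}=\frac{\theta hl}{32}.$$

The numbers $c_\Delta=-\theta\,\Gamma_\Delta^{-1}\int_\Delta x^0$ therefore lie in $[-1,1]$ for large $l$. Define a clock by $\sigma(0)=0$ and

$$\sigma'(s)=1+c_\Delta\frac{e(s)-m_\Delta}{2O_\Delta}\quad\text{in the interior of }\Delta .$$

Then $\sigma'\in[1/2,3/2]$, and $\sigma$ maps every cell of level $l$ onto itself.

The second experiment has actuator clock $\sigma$, generator clock $a=\sigma^{-1}$, and state equation $\dot x^1=\theta x^1+e\circ a$. Its log is $e\circ a\circ\sigma=e$, as in the first experiment. The difference $z=x^1-x^0$ satisfies

$$\dot z=\theta z+F,\qquad F=\theta x^0+e\circ a-e,\qquad z(0)=0 .$$

A change of variables gives $\int_\Delta(e\circ a-e)=c_\Delta\Gamma_\Delta$, so $F$ integrates to zero over each cell. Also $|F|\le Ch^H\sqrt l$ by Lemma 1(i). Hence $|\int_0^tF|\le Ch^{1+H}\sqrt l$ for all $t$. Gronwall's inequality then gives $|z|\le lh^{1+H}\le\nu$ for large $l$. Thus $y=x^0$ is a valid state record for both experiments.

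The optimal gains are $1$ and $\theta+\sqrt{1+\theta^2}$, so one of the two errors is at least $\theta/2$. Minimality of $l$ gives $h^{1+H}\ge\nu/(4l)$ and $l=O(\log(1/\nu))$. Since $(q+1)(1+1/H)+1<P$, the stated bound follows for small $\nu$.

It remains to check Assumption 2. In the first experiment $\mu_0$ is optimal, and the regressors are $2\big(\int ex^0,\ \int ex^0+\int(x^0)^2\big)$. The ratio $e/x^0$ is not constant near $0$, because $e(0)=0$ and $e$ is constant on no interval. Two short windows at times where this ratio differs give independent regressors. Lemma 4 transfers Assumption 2 to the second experiment, whose data converge uniformly to those of the first as $\nu\to0$. ■

The experiments in (b) have common Lipschitz bounds and a common lower bound on their Gram matrices. Theorem 1 therefore holds for all of them with the same constants, and the two bounds match up to logarithms.

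## IV. Example

We check the hypotheses analytically for the two-link manipulator used in [1]. Its state consists of two joint angles and their velocities, and its dynamics are smooth. With $\mathcal M$ the positive definite inertia matrix, its input matrix is

$$g=\begin{bmatrix}0\\ \mathcal M^{-1}\end{bmatrix}.$$

Hence $g(x)b\neq0$ at every state, for every $b\ne0$. Theorem 1 applies to every exciting experiment of the form (5), with separate clocks on the two motors. The simulations in [1] lost stability at constant offsets of 40 ms and 100 ms. Such offsets satisfy Assumption 1 when the logs cover $\mathcal T^+$, and the bound (14) for them is the same as for zero offset.

The angles have relative degree two and the velocities have relative degree one. Theorem 2 therefore allows four sensor clocks and two actuator clocks, provided that both entries of $\mathcal M^{-1}b$ stay nonzero along the record. For the Brownian dither $H=1/2$ and exact logs, the excess error is at most of order $\nu^{1/3}$ with a common sensor clock, and $\nu^{1/5}$ with six clocks, up to logarithms.

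## V. Conclusion

A small rough dither that acts on the state lets off-policy RL recover its offset-free iterates under continuous order-preserving offsets of any size, given excitation and logs that cover the learning interval. With a common sensor clock and an unknown generator clock, the dependence on state measurement error is optimal up to logarithms.

The guarantees are asymptotic in the resolution, and their constants grow as the dither shrinks. The accuracy of the offset-free run is inherited rather than improved. An efficient implementation of the matching step, and the optimality of the exponent in Theorem 2 for $r>1$, remain open.
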